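# A Tight Factor of Two for Deterministic Robust Log Loss Classification under Strong Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted probabilities are often thresholded by someone other than their designer, so it is desirable that they be fair at every threshold. The fair robust log-loss classifier of Rezaei et al. (2020) equalizes only the average prediction across groups. For that criterion, one deterministic predictor is minimax optimal and is found by convex optimization. We determine how much of this survives when the whole distribution of predictions must be equalized. We assume binary labels, atomless inputs, and group membership known at prediction time. For any number of groups, the best deterministic predictor has at most twice the worst-case log loss of the best randomized one. On finitely described instances, a linear program followed by rank alignment attains this bound up to any additive error. The factor two is optimal in two senses, already for two groups when one of them is small: the ratio can be arbitrarily close to two, and approximating the deterministic optimum within any smaller constant is NP-hard. For two groups of equal size, the extra loss caused by fairness can be of order $h$ for deterministic predictors and at most of order $h^2$ for randomized ones.

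## Introduction

A classifier trained with the logarithmic loss reports a probability, and a lender or an admissions office then decides what to do with it. Group fairness can be required of this probability in two strengths. *Mean parity* asks that its average be the same in each group. *Strong demographic parity* asks that its distribution be the same (Jiang et al. 2019; Agarwal, Dudík, and Wu 2019). Only the second survives thresholding. If one group always receives $0.4$ and another receives $0.2$ or $0.6$ equally often, the means agree, but a cutoff at $1/2$ accepts none of the first group and half of the second.

Techniques for strong parity fall into two families. *Transport methods* align the quantiles of a score across groups (Feldman et al. 2015; Jiang et al. 2019). For squared loss and a known label distribution with atomless regression scores, the resulting deterministic predictor is optimal (Chzhen et al. 2020; Le Gouic, Loubes, and Rigollet 2020). *Randomized methods* draw each prediction from a learned distribution (Agarwal, Dudík, and Wu 2019; Chzhen, Hebiri, and Taturyan 2024). Their randomness can be removed when only finitely many averages matter, exactly on atomless spaces (Dvoretzky, Wald, and Wolfowitz 1951) or approximately by hashing (Cotter, Gupta, and Narasimhan 2019).

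Rezaei et al. (2020) pose fair prediction as a game against every label distribution that matches given feature statistics. Among the benefits they emphasize are convex training and a single predictor in place of a mixture. Their demographic parity constraint is mean parity. We ask whether it can be upgraded to strong parity with these benefits intact. The derandomization results above do not apply, because the opponent chooses the labels after seeing the predictor.

We show that the benefits are lost, and by exactly how much in the worst case. Let $V_{\rm det}$ and $V_{\rm rand}$ be the values of the game under strong parity for deterministic and randomized predictors. Labels are binary, inputs are atomless, and the group is observed.

1. For any number of groups, $V_{\rm det}\le 2V_{\rm rand}$ (Theorem 1). On finitely described instances, a deterministic predictor with loss at most $2V_{\rm rand}+\varepsilon$ can be found in time polynomial in the instance size and $1/\varepsilon$ (Theorem 2).
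2. With two groups, $V_{\rm det}/V_{\rm rand}$ can approach $2$ as the share of one group tends to zero (Theorem 3).
3. For every $\varepsilon>0$, approximating $V_{\rm det}$ within $2-\varepsilon$ is NP-hard. This holds with two groups, the smaller having a constant share that depends on $\varepsilon$ (Theorem 4).
4. For two groups with fixed shares, $V_{\rm det}-V_{\rm rand}$ is at most a constant times the square root of the randomized price of fairness. The square root is necessary for equal groups (Theorem 5).

We know of no earlier bound on this gap or on the approximability of this game. The closest hardness result that we know is due to Woodworth et al. (2017). It concerns equalized odds, gives an additive gap in hinge loss, and assumes that random XOR formulas are hard to refute. Ours concerns a constraint that does not involve the labels, assumes only $\mathrm P\ne\mathrm{NP}$, and is matched by an algorithm.

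## Background

### Measures of parity for predicted probabilities

The input $X$ takes values in a standard Borel space and determines the group $A$. There are finitely many groups, with shares $\pi_a>0$. We assume that the distribution of $X$ has no atoms, so that deterministic predictors are not handicapped by indivisible inputs.

We describe a prediction by its logit. Write $\sigma(s)=1/(1+e^{-s})$, $s_+=\max(s,0)$, $s_-=\max(-s,0)$, and
$$F(s)=\log(1+e^s)=s_++G(s),\qquad G(s)=\log(1+e^{-|s|}).$$
Reporting the probability $\sigma(s)$ on the label $y\in\{0,1\}$ costs $F(s)-ys$. The binary entropy is $H(q)=\inf_s\{F(s)-qs\}$.

A *randomized predictor* draws an integrable logit $S$ from a distribution that depends on $X$, using coins independent of the label. It is *deterministic* if $S$ is a function of $X$. The predictor of Rezaei et al. (2020) is deterministic in this sense, even though a decision may later be sampled from its output.

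**Definition 1.** A predictor satisfies *mean parity* if $\mathbb E[\sigma(S)\mid A=a]$ does not depend on $a$.

**Definition 2.** A predictor satisfies *strong demographic parity* if $S$ is independent of $A$. We call such a predictor *fair*.

### Robust log-loss minimization

Let $\eta(x)=P(Y=1\mid x)$, and let $\phi(x)\in\mathbb R^d$ be a bounded feature vector. In the notation of Rezaei et al. (2020), it is $\phi(x,1)-\phi(x,0)$. The label distributions consistent with the feature statistics form the set
$$\Xi=\{Q:\ 0\le Q(x)\le1,\ \ \mathbb E[Q\phi]=\mathbb E[\eta\phi]\}.$$
The *robust risk* of a predictor is
$$R(S)=\sup_{Q\in\Xi}\mathbb E\,[F(S)-Q(X)S].$$
It is the best guarantee available to someone who knows the inputs and sees the labels only through these statistics.

Without fairness constraints, minimizing $R$ is logistic regression (see Grünwald and Dawid 2004). With the *score* $z_\theta=\theta^\top\phi$, the value is
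$$L=\inf_\theta\mathbb E[F(z_\theta)-\eta z_\theta].$$

Under mean parity, randomization is useless. Replacing $\sigma(S)$ by $\mathbb E[\sigma(S)\mid X]$ preserves the constraint and, by convexity, does not increase the loss for either label. This averaging step does not preserve strong parity.

## Formulation and Algorithms

### Robust prediction under strong parity

**Definition 3.** $V_{\rm rand}$ is the infimum of $R(S)$ over fair randomized predictors. $V_{\rm det}$ is the infimum over fair deterministic predictors.

The opponent interacts with a predictor only through its mean logit $m(x)=\mathbb E[S\mid X=x]$. Dualizing the feature constraints, as Rezaei et al. (2020) do, makes this explicit. All proofs are in the supplementary material.

**Lemma 1.** *For every predictor, $R(S)=\inf_\theta R(S,z_\theta)$, where*
$$R(S,z)=\mathbb E\,[F(S)+(z-m)_+-\eta z].\tag{1}$$

### Form of the deterministic predictor

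For an integrable function $z$ of the input, define
$$\Phi(z)=\inf\{\mathbb E[F(S)+(z-S)_+]:\ S\text{ fair and deterministic}\}.$$
Lemma 1 gives $V_{\rm det}=\inf_\theta\{\Phi(z_\theta)-\mathbb E[\eta z_\theta]\}$.

Let $T_a(t)=P(z>t\mid A=a)$, and let $z_a^*:(0,1)\to\mathbb R$ be the decreasing rearrangement of $z$ in group $a$. Since inputs are atomless, there is a *rank* $U=U(X)$ that is uniform on $(0,1)$ within each group and satisfies $z=z^*_A(U)$ almost surely (Ryff 1970).

**Lemma 2.** *The infimum defining $\Phi(z)$ is attained by a function of the rank $U$, and*
$$\Phi(z)=\int_{\mathbb R}\min_{p\in\mathbb R}c_t(p)\,dt,\qquad c_t(p)=\sigma(t)\,p+\sum_a\pi_a\,(T_a(t)-p)_+.\tag{2}$$

Every function of $U$ is fair. An optimal predictor for the score $z$ therefore gives all individuals of rank $u$ the logit
$$s(u)=\operatorname*{argmin}_s\Big\{F(s)+\sum_a\pi_a\,(z_a^*(u)-s)_+\Big\}.\tag{3}$$

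### Removing the randomness

Our rounding rule takes a score that certifies the risk of a randomized predictor, doubles it, and applies Eq. (3).

**Theorem 1.** *For atomless inputs and any number of groups, every fair randomized predictor $S$ and every integrable score $z$ satisfy*
$$\Phi(2z)-\mathbb E[2\eta z]\le 2R(S,z).$$
*Consequently, $V_{\rm rand}\le V_{\rm det}\le 2V_{\rm rand}$.*

The bound does not depend on the group shares, the dimension, or the size of the scores. The proof uses the fact that Eq. (2) lets us choose a common acceptance rate $p$ separately at each threshold. We take the acceptance rate of $S$ and correct it toward less confident predictions. The correction is an expectation of a function of $S$, so it is the same in every group. This reduces the theorem to an inequality for a single real random variable.

### Learning

A *finite instance* is a list of cells. Each cell has a group, a rational weight, a rational feature vector, and a rational label probability. An input consists of a cell and a uniform tag in $[0,1]$. The features ignore the tag, but both players may use it.

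**Algorithm 1.** *Input:* a finite instance and an accuracy $\varepsilon$.

1. Restrict logits to a grid with spacing $\Theta(\varepsilon)$ and range $\Theta(\log(1/\varepsilon))$.
2. Minimize $R(S,z_\theta)$ over $\theta$ and over one distribution on the grid per cell, subject to strong parity. This is a linear program.
3. Rank each group by $2z_\theta$, breaking ties by cell index and tag, and return the predictor (3) for the score $2z_\theta$.

**Theorem 2.** *On finite instances, Algorithm 1 runs in time polynomial in the instance size and $1/\varepsilon$. It returns a piecewise constant, exactly fair, deterministic predictor with robust risk at most $2V_{\rm rand}+\varepsilon\le 2V_{\rm det}+\varepsilon$. Step 2 computes $V_{\rm rand}$ to within $\varepsilon$.*

## Lower Bounds

### An illustrative example

Suppose that the features determine the label in one group and say nothing about it in the other. Parity forces any confident predictions made in the first group to be made in the second as well. If they are assigned there by a private coin, half of them are wrong. If they are assigned by a fixed rule, the opponent can make all of them wrong.

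**Theorem 3.** *For every $\pi\in(0,1/2]$, there is an atomless instance with two features and two groups, of shares $\pi$ and $1-\pi$, such that*
$$V_{\rm rand}\le H(\pi/2)\qquad\text{and}\qquad V_{\rm det}\ge H(\pi).$$

Since $H(\pi)/H(\pi/2)\to2$ as $\pi\to0$, the constant in Theorem 1 is optimal. At $\pi=1/2$, no fair deterministic predictor improves on always reporting $1/2$, which costs about $0.693$, while a randomized one achieves about $0.562$.

### Computational limit

The example leaves open whether an efficient method could come close to $V_{\rm det}$ itself. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *For every $\varepsilon>0$, there are constants $\pi,v,\alpha>0$ such that, for finite instances with two groups of shares $\pi$ and $1-\pi$, it is NP-hard to distinguish*
$$V_{\rm det}\le v\qquad\text{from}\qquad V_{\rm det}\ge(2-\varepsilon)\,v.$$
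*In the second case, the lower bound can be required even of deterministic predictors whose acceptance rates in the two groups differ by up to $\alpha$ at each threshold.*

The robust risk of a piecewise constant predictor can be evaluated by linear programming, and $v$ is a constant. Hence no polynomial-time method returning such predictors can replace $2V_{\rm det}+\varepsilon$ in Theorem 2 by $cV_{\rm det}+\varepsilon$ with $c<2$, unless $\mathrm P=\mathrm{NP}$.

The proof does not use the tags, and its cell weights have a common denominator of polynomial size. It therefore also applies to the game played on a training sample, which is the setting of Rezaei et al. (2020).

The reduction starts from Label Cover. Encoding Label Cover by linear equations follows Arora et al. (1997) and Briët, Regev, and Saket (2015). Testing with biased random subsets of labels follows Dinur and Safra (2005).

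### Nearly fair populations

The gap also matters for balanced groups on which logistic regression is almost fair. The relevant quantity there is the *price of fairness*, the amount by which the value of the game exceeds $L$.

**Theorem 5.** *For two groups and atomless inputs,*
$$V_{\rm det}-V_{\rm rand}\le\sqrt{\frac{2\,(V_{\rm rand}-L)}{\pi_0\pi_1}}.$$
*Conversely, for every $h=1/n$ with integer $n\ge3$, there is an instance with equal groups, one feature, and a correctly specified logistic model, in which*
$$V_{\rm rand}-L\le \frac{h^2}{192}\qquad\text{and}\qquad V_{\rm det}-L\ge \frac h{96}.$$

The ratio of the two prices is thus unbounded. A randomized predictor can equalize the groups by adding mean-zero noise to a logit, which has second-order cost. A deterministic predictor must move the logit, which has first-order cost. The same contrast separates ordinary transport from the convex-order transport studied by Bołbotowski and Bouchitté (2024).

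## Conclusions and Future Work

Under mean parity, a deterministic predictor is minimax optimal and can be trained by convex optimization. Under strong parity with atomless inputs, each of these properties holds only up to a factor of two, and neither factor can be improved (the second assuming $\mathrm P\ne\mathrm{NP}$).

Our lower bounds concern the moment-matching game. They do not restrict methods that use further label information, such as the calibration conditions of Hu et al. (2023). For two equal groups, we know only that the worst ratio lies between $\log 2/H(1/4)\approx1.23$ and $2$. Finding its exact value, and treating more than two classes, are natural next steps.

# Supplementary Materials

## Appendix A. Proofs

### Proof of Lemma 1

Introducing a multiplier for the feature constraints gives
$$R(S)=\mathbb EF(S)+\sup_{0\le Q\le1}\inf_\theta\mathbb E[-Qm+(Q-\eta)z_\theta].$$
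The set of functions $0\le Q\le 1$ is convex and weak-* compact in $L^\infty$. The objective is affine and continuous in each argument. By the minimax theorem (Sion 1958), we may exchange the supremum and the infimum. Finally, $\sup_Q\mathbb E[Q(z_\theta-m)]=\mathbb E(z_\theta-m)_+$. ∎

### Proof of Lemma 2

We use the identities
$$F(s)=\int\sigma(t)\,\mathbb I[s>t]\,dt,\qquad (z-s)_+=\int\big(\mathbb I[z>t]-\mathbb I[s>t]\big)_+dt.$$
If $S$ is fair and $p(t)=P(S>t)$, Jensen's inequality within each group gives
$$\mathbb E[F(S)+(z-S)_+]\ge\int c_t(p(t))\,dt.$$
Equality holds when $S$ is a nonincreasing function of $U$, because the events $\{z>t\}$ and $\{S>t\}$ are then nested within each group.

The convex function $c_t$ has right derivative $\sigma(t)-\sum_a\pi_a\mathbb I[T_a(t)>p]$. It is therefore minimized over $\mathbb R$ at
$$p^*(t)=\min\Big\{p:\ \sum_a\pi_a\,\mathbb I[T_a(t)>p]\le\sigma(t)\Big\}.$$
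This function is nonincreasing in $t$ and lies between $\min_aT_a(t)$ and $\max_aT_a(t)$.

Set $S=\sup\{t:p^*(t)>U\}$. It is a nonincreasing function of $U$. It lies almost surely between $\min_az_a^*(U)$ and $\max_az_a^*(U)$, so it is integrable. It satisfies $P(S>t)=p^*(t)$ at every continuity point of $p^*$, hence for almost every $t$. Thus it attains the right side of Eq. (2). ∎

### Proof of Theorem 1

Define
$$b_t(s)=\tfrac14(|t|-|s|)_+,\qquad \psi_t(s)=\mathbb I[s>t]-\operatorname{sgn}(t)\,b_t(s).$$
We first prove two statements about an integrable real random variable $S$ with mean $m$. For such a variable, let
$$J(S)=\int_{2m_+}^\infty\big(P(S>t)-\mathbb E\,b_t(S)\big)_+dt.$$

**Lemma 3.** *If $m\ge0$, then $J(S)\le\mathbb E\big[S_-+\tfrac18e^{-|S|}\big]$.*

*Proof.* Every law with mean $m$ is a mixture of laws with mean $m$ supported on at most two points (Kallenberg 2002, Chapter 14). For fixed $m$, the left side is convex in the law and the right side is linear. A constant $S$ has $J=0$.

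So let $S$ equal $s_0<m$ with probability $1-q$ and $s_1>m$ with probability $q$. If $s_1\le2m$, then $J=0$. Otherwise put
$$\rho=\frac q{1-q}=\frac{m-s_0}{s_1-m},\qquad I=\int_{2m}^{s_1}\big(\rho-b_t(s_0)\big)_+dt.$$
Since $b_t(s_1)\ge0$, we have $J\le(1-q)I$. It suffices to show that $I\le(s_0)_-+e^{-\xi}/8$, where $\xi=|s_0|$. Let
$$h=m-(s_0)_+\ge0,\qquad w=s_1-2m-(s_0)_-,$$
so that $\rho=(h+(s_0)_-)/(w+h+\xi)$.

*Case $w\le0$.* Then $s_0<0$ and $\rho\ge1$, so
$$I\le\rho\,(s_1-2m)=(1-\rho)m-s_0\le(s_0)_-.$$

*Case $w>0$.* Put $r=h/(w+h+\xi)\le\rho$. For either sign of $s_0$,
$$\rho\,(s_1-2m)=\frac{(h+(s_0)_-)(w+(s_0)_-)}{w+h+\xi}=(s_0)_-+wr.$$
On the interval $[s_1-w,s_1]$ we have $t-\xi\ge2m-(s_0)_+\ge2h$, and hence $b_t(s_0)\ge h/2$. Therefore
$$I-(s_0)_-\le wr-w\min(\rho,h/2)\le w\,(r-h/2)_+=wh\,\frac{(2-w-h-\xi)_+}{2(w+h+\xi)}.$$
With $c=w+h$ and $wh\le c^2/4$, the last expression is at most
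$$\frac{c\,(2-\xi-c)_+}8\le\frac{(2-\xi)_+^2}{32}\le\frac{e^{-\xi}}8.$$
The final step uses $1-\xi/2\le e^{-\xi/2}$. ∎

**Lemma 4.** *For every integrable $S$ with mean $m$,*
$$\int_{\mathbb R}\Big[\sigma(t)\,\mathbb E\psi_t(S)+\big(\mathbb I[2m>t]-\mathbb E\psi_t(S)\big)_+\Big]dt\le2\,\mathbb EF(S).\tag{4}$$

*Proof.* Let $\beta(s)=\int_0^\infty\sigma(-t)\,b_t(s)\,dt$. Since $\sigma(-t)\le e^{-t}$, we have $\beta(s)\le e^{-|s|}/4$. Abbreviate $\psi=\mathbb E\psi_t(S)$ and $\iota=\mathbb I[2m>t]$.

For $t>0$, the integrand equals $\iota-\sigma(-t)\psi+(\psi-\iota)_+$. Here $\psi\le1$, so the last term vanishes when $\iota=1$. The integral over $t>0$ is therefore
$$2m_+-\big(\log2-\mathbb EG(S_+)\big)+\mathbb E\beta(S)+J(S).$$
For $t<0$ we have $\psi\ge0$, so $(\iota-\psi)_+$ vanishes when $\iota=0$. Substituting $-t$ for $t$ shows that the integral over $t<0$ is
$$\mathbb EG(S_-)+\mathbb E\beta(S)+J(-S).$$
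Since $G(s_+)+G(s_-)-\log2=G(s)$, the left side of Eq. (4) equals
$$2m_++\mathbb EG(S)+2\mathbb E\beta(S)+J(S)+J(-S).$$
The right side is $2\mathbb ES_++2\mathbb EG(S)$. So Eq. (4) is equivalent to
$$2\mathbb E\beta(S)+J(S)+J(-S)\le\mathbb EG(S)+\mathbb E|S|-|m|.\tag{5}$$

This inequality is unchanged by $S\mapsto-S$, so assume $m\ge0$. Then $\mathbb E|S|-|m|=2\mathbb ES_-$. Dropping $b_t$ gives $J(-S)\le\mathbb ES_-$. By Lemma 3, the left side of Eq. (5) is at most
$$2\mathbb ES_-+\tfrac58\,\mathbb Ee^{-|S|}.$$
Finally, $\frac58e^{-|s|}\le(\log2)\,e^{-|s|}\le G(s)$, because $\log(1+u)\ge u\log2$ on $[0,1]$. ∎

*Proof of the theorem.* Let $S$ be a fair randomized predictor with mean logit $m(X)$. Apply Lemma 2 to the function $2m$, and use the trial value $p(t)=\mathbb E\psi_t(S)$.

By fairness, $p(t)=\mathbb E[\psi_t(S)\mid A=a]$ for every $a$. Write $\bar\psi_t(X)=\mathbb E[\psi_t(S)\mid X]$. Jensen's inequality within each group gives
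$$c_t(p(t))\le\mathbb E\Big[\sigma(t)\bar\psi_t(X)+\big(\mathbb I[2m(X)>t]-\bar\psi_t(X)\big)_+\Big].$$
The expression in brackets is nonnegative, so we may integrate over $t$ first. Lemma 4, applied to the conditional law of $S$ given $X$, yields $\Phi(2m)\le2\mathbb EF(S)$.

For every $s$ we have $(2z-s)_+\le(2m-s)_++2(z-m)_+$. Hence
$$\Phi(2z)\le\Phi(2m)+2\mathbb E(z-m)_+\le2\,\mathbb E[F(S)+(z-m)_+].$$
Subtracting $2\mathbb E[\eta z]$ proves the first claim. The second follows from Lemma 1, since $2z_\theta=z_{2\theta}$. ∎

### Proof of Theorem 2

Clipping a logit to $[-M,M]$ increases the loss for either label by at most $e^{-M}$. Rounding it to a grid of spacing $\varepsilon'$ adds at most $\varepsilon'$. Both operations preserve fairness. With $M\ge\log(1/\varepsilon')$, restricting to the grid therefore raises the infimum of $R(S,z_\theta)$ over fair $S$ and all $\theta$ by at most $2\varepsilon'$, by Lemma 1.

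Averaging the law of $S$ over the tags of a cell preserves fairness. It does not increase Eq. (1), by convexity. One distribution per cell thus suffices.

Fairness, $\mathbb EF(S)$ and $m$ are linear in these distributions. Each term $(z_\theta-m)_+$ needs one auxiliary variable. After approximating the values of $F$ by rationals to accuracy $\varepsilon'$, Step 2 is a feasible and bounded linear program of polynomial size. Its solution satisfies
$$V_{\rm rand}\le R(S,z_\theta)\le V_{\rm rand}+O(\varepsilon').$$

In Step 3, the rearrangements $z_a^*$ are step functions, with at most one breakpoint per cell in total. So Eq. (3) requires polynomially many one-dimensional convex minimizations, each carried out to accuracy $\varepsilon'$. The output is a function of $U$, and is therefore exactly fair whatever the numerical error. By Lemma 1 and Theorem 1, its robust risk is at most $2V_{\rm rand}+O(\varepsilon')$. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. ∎

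### Proof of Theorem 3

Group $0$ has share $\pi$, features $(1,0)$, and $\eta=1/2$. Group $1$ consists of two equal cells, one with features $(0,1)$ and $\eta=1$, and one with features $(0,-1)$ and $\eta=0$. All inputs carry uniform tags. Then $Q\in\Xi$ exactly when $Q=\eta$ on group $1$ and $Q$ has mean $1/2$ on group $0$.

*Randomized predictor.* Choose $\tau$ with $\sigma(\tau)=1-\pi/2$. Predict $\pm\tau$, with the sign given by the second feature in group $1$ and by a fair coin in group $0$. This predictor is fair. For every $Q\in\Xi$, the sign disagrees with the label with probability $\pi/2$. The loss is therefore $H(\pi/2)$.

*Deterministic predictors.* Let $S$ be fair and deterministic, and let $s^*$ be the decreasing rearrangement of its common law. In group $0$, the opponent may set $Q=1$ on the half with the lowest logits and $Q=0$ on the rest. In group $1$, half of the labels are $1$, so $\mathbb E[\eta S\mid A=1]\le\int_0^{1/2}s^*$. Hence
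$$R(S)\ge\int_0^{1/2}\big[F(s^*)-(1-\pi)s^*\big]+\int_{1/2}^1\big[F(s^*)-\pi s^*\big]\ge\tfrac12H(1-\pi)+\tfrac12H(\pi)=H(\pi).\quad∎$$

### Proof of Theorem 4

A *Label Cover* instance is a bipartite graph with a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a map $f_e:\Sigma\to\Sigma'$ for each edge $e=(u,w)$. An assignment of symbols to vertices satisfies $e$ if $f_e$ sends the symbol of $u$ to the symbol of $w$. We use the following result (Arora et al. 1998; Raz 1998).

> For every $\delta>0$, there are alphabets of constant size for which it is NP-hard to distinguish instances in which some assignment satisfies every edge from instances in which no assignment satisfies more than a $\delta$ fraction of the edges.

Fix a rational $\gamma\in(0,1/8)$ and set $\delta=\gamma^3/2$. Let $\pi$ be a small rational, and put $\tau=\log(1/\pi)$. We take $\pi$ small enough that $2\tau\pi^\gamma\le\gamma$ and $(1-\gamma)\tau>2$.

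**Parameters.** A parameter $\theta$ consists of reals $\theta_0$ and $\kappa$, a vector $g_u\in\mathbb R^\Sigma$ for each left vertex, and a vector $g_w\in\mathbb R^{\Sigma'}$ for each right vertex. Write $g_u(B)=\sum_{\ell\in B}g_u(\ell)$. We restrict $\theta$ to the linear subspace defined by
$$g_u(\Sigma)=\kappa\ \text{ for all }u,\qquad g_w(j)=g_u(f_e^{-1}(j))\ \text{ for all }e=(u,w),\ j\in\Sigma'.\tag{6}$$
Each score below is a rational linear function of $\theta$. Evaluating it on a rational basis of the subspace gives the feature vector of the cell.

**Cells.** The minority has share $\pi$, and all its cells have label $1$. They are of two kinds.

- *Test cells* make up a $1-\gamma$ fraction of the minority. To draw one, take the left endpoint $u$ of a uniform edge, and a set $B\subseteq\Sigma$ that contains each symbol independently with probability $\frac12-\gamma$. Its score is $2g_u(B)-\kappa$.
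- *Guard cells* make up the remaining $\gamma$ fraction. There is one for each of the $n_0$ pairs of a left vertex $u$ and a symbol $\ell\in\Sigma$. It has weight $\pi\gamma/n_0$ and score $n_0\,g_u(\ell)/(\pi\gamma\delta)$.

The majority has two cells. The first has label $1$ and score $\theta_0$, and makes up a fraction $r=(1-\gamma)(\frac12-\gamma)+\gamma$ of the group. The second has label $0$ and score $-\theta_0$. The construction takes polynomial time.

For a deterministic predictor and a label $y\in\{0,1\}$, the integrand of Eq. (1) is
$$C=G(S)+S_++(z-S)_+-yz.$$
Considering the two signs of $S$ shows that
$$C\ge G(S)\ \text{ always},\qquad C\ge\max(z_-,\,|S|-z_+)\ \text{ if }y=1.\tag{7}$$

**Completeness.** Given a satisfying assignment, set $\theta_0=\kappa=\tau$, and let each vector $g$ be $\tau$ times the indicator of the assigned symbol. Eq. (6) holds, and all majority and test scores are $\pm\tau$.

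Predict $S=z$ on those cells and $S=\tau$ on the guards. In each group, $S=\tau$ on a fraction $r$ and $S=-\tau$ elsewhere, so $S$ is fair.

We have $C=G(\tau)$ except on the guards and on test cells with negative score, where $C\le G(\tau)+\tau$. These exceptions make up at most a $\frac12+2\gamma$ fraction of the minority. Since $G(\tau)\le\pi$,
$$V_{\rm det}\le v:=\pi\big(1+(\tfrac12+2\gamma)\tau\big).$$

**Soundness.** Suppose that no assignment satisfies more than a $\delta$ fraction of the edges. Let $S$ be deterministic, with acceptance rates in the two groups differing by at most $\alpha=\gamma/2$ at every threshold. We show that for every $\theta$,
$$R(S,z_\theta)\ge\pi(1-4\gamma)\big((1-\gamma)\tau-2\big).\tag{8}$$
We may assume that $R(S,z_\theta)\le\pi\tau$, since otherwise Eq. (8) holds. In particular, $R(S,z_\theta)\le1$.

*(a) Most minority predictions are confident.* By Eq. (7), $\mathbb EG(S)\le\pi\tau$. Since $G(s)\ge e^{-|s|}/2$, Markov's inequality gives
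$$P\big(|S|<(1-\gamma)\tau\big)\le2\tau\pi^\gamma\le\gamma.$$
The probability of an interval differs between the groups by at most $2\alpha=\gamma$. Within the minority, this event therefore has probability at most $2\gamma$.

*(b) The vectors $g_u$ are almost nonnegative.* Let $N_u=\sum_\ell g_u(\ell)_-$. By Eq. (7), the guards contribute at least $\sum_uN_u/\delta$ to $R(S,z_\theta)$. Hence $N_u\le\delta$ for every $u$.

*(c) At most a $\gamma$ fraction of test cells have score above $2$.* The positive entries of $g_u$ sum to $\kappa+N_u$. If $\kappa\le1$, every test score is at most $\kappa+2N_u\le2$.

Suppose then that $\kappa>1$. Define the probability vector $q_u=(g_u)_+/(\kappa+N_u)$. It satisfies
$$\|q_u-g_u/\kappa\|_1\le2N_u/\kappa\le2\delta.$$
Assign to each right vertex $w$ a symbol $j_w$ maximizing $g_w$, and to each left vertex $u$ a symbol drawn from $q_u$. By Eq. (6), the edge $e=(u,w)$ is satisfied with probability
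$$q_u(f_e^{-1}(j_w))\ \ge\ \max_j\frac{g_w(j)}\kappa-2\delta\ \ge\ \max_jq_u(f_e^{-1}(j))-4\delta\ \ge\ \|q_u\|_\infty-4\delta.$$
Averaging over edges gives $\mathbb E_u\|q_u\|_\infty\le5\delta$.

The score of the test cell $(u,B)$ is at most $(\kappa+N_u)(2q_u(B)-1)+N_u$. It can exceed $2$ only if $q_u(B)>1/2$. For fixed $u$, the variable $q_u(B)$ has mean $\frac12-\gamma$ and variance at most $\|q_u\|_2^2/4\le\|q_u\|_\infty/4$. By Chebyshev's inequality, the fraction of such cells is at most $5\delta/(4\gamma^2)\le\gamma$.

By (a) and (c), at least a $1-4\gamma$ fraction of the minority lies in test cells with $z\le2$ and has $|S|\ge(1-\gamma)\tau$. Eq. (7) gives $C\ge(1-\gamma)\tau-2$ there and $C\ge0$ elsewhere. This proves Eq. (8). By Lemma 1, the same bound holds for $R(S)$.

**The gap.** As $\pi\to0$, the ratio of the right side of Eq. (8) to $v$ tends to
$$\frac{(1-4\gamma)(1-\gamma)}{\frac12+2\gamma}.$$
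Choosing first $\gamma$ and then $\pi$ sufficiently small makes the ratio at least $2-\varepsilon$. ∎

### Proof of Theorem 5

For a score $z$, write $L(z)=\mathbb E[F(z)-\eta z]$, $\bar T=\pi_0T_0+\pi_1T_1$, and $\Delta=|T_0-T_1|$. Then $\mathbb EF(z)=\int\sigma\bar T$. The minimum of $c_t$ is attained at one of its two breakpoints, where
$$c_t(\max_aT_a)=\sigma\bar T+\sigma\,(\max_aT_a-\bar T),\qquad c_t(\min_aT_a)=\sigma\bar T+(1-\sigma)(\bar T-\min_aT_a).\tag{9}$$

**Upper bound.** Let $W=\int\sigma'\Delta$. This is the 1-Wasserstein distance between the laws of $\sigma(z)$ in the two groups. Since $\min(\sigma,1-\sigma)\le2\sigma'$, Lemma 2 and Eq. (9) give
$$V_{\rm det}\le L(z)+2W\qquad\text{for every }z=z_\theta.$$

Let $S$ be any fair randomized predictor, and put $D=R(S,z)-L(z)$. Using $(z-m)_+\ge\sigma(z)(z-m)$, we obtain
$$D\ge\mathbb E\big[F(S)-F(z)-\sigma(z)(S-z)\big]\ge2\,\mathbb E\big(\sigma(z)-\sigma(S)\big)^2.$$
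The second step is Pinsker's inequality, since the expression in brackets is the KL divergence between Bernoulli laws with means $\sigma(z)$ and $\sigma(S)$.

Let $d_a=\mathbb E[\,|\sigma(z)-\sigma(S)|\mid A=a]$. The law of $\sigma(S)$ is the same in both groups, so $W\le d_0+d_1$. Hence
$$D\ge2(\pi_0d_0^2+\pi_1d_1^2)\ge2\pi_0\pi_1W^2.$$
As $0\le D\le R(S,z)-L$, we conclude that
$$V_{\rm det}\le R(S,z)+\sqrt{\frac{2\,(R(S,z)-L)}{\pi_0\pi_1}}.$$
Letting $R(S,z)$ tend to $V_{\rm rand}$ proves the inequality.

**Example.** The groups have equal shares, and $\eta=\sigma(\phi)$ for a scalar feature $\phi$. In group $0$, $\phi$ is uniform on $[0,1]$. In group $1$, it is uniform on the midpoints of the $n$ consecutive subintervals of length $h$. All inputs carry uniform tags. The infimum $L$ is attained at $\theta=1$.

For the randomized predictor, let $S=\phi$ in group $0$. In group $1$, let $S$ be $\phi$ plus independent uniform noise on $[-h/2,h/2]$. Then $S$ is uniform on $[0,1]$ in both groups, and $m=\phi$. Since $F''\le1/4$,
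$$V_{\rm rand}-L\le\mathbb E[F(S)-F(\phi)]\le\frac12\cdot\frac18\cdot\frac{h^2}{12}=\frac{h^2}{192}.$$

For deterministic predictors, Lemma 2 and Eq. (9) with equal shares give
$$V_{\rm det}=\inf_\theta\Big\{L(z_\theta)+\frac12\int\min(\sigma,1-\sigma)\,\Delta\Big\}.$$

If $\theta\in[\frac12,\frac32]$, then $\Delta$ is supported in $[0,\frac32]$, where $\min(\sigma,1-\sigma)\ge\frac16$. Also $\int\Delta=\theta h/4\ge h/8$. The second term is therefore at least $h/96$.

On the same interval of $\theta$, the second derivative of $L(z_\theta)$ is
$$\mathbb E[\phi^2\sigma'(\theta\phi)]\ge\tfrac14\cdot\tfrac17.$$
By convexity, every $\theta$ outside the interval has $L(z_\theta)-L\ge\frac1{224}$, which is at least $h/96$ because $h\le\frac13$. Thus $V_{\rm det}-L\ge h/96$. ∎
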